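\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{center}
{\Large \textbf{Global Representation of the Conditional LATE Model:\\[0.5ex] A Proof by Counting Refusals}}

\vspace{2ex}
Claude. Autonomous unpublished manuscript
\end{center}

\vspace{3ex}

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Chen and Xie that the conditional LATE model is equivalent to a threshold-crossing model whose index depends on the instrument alone. We take an individual's threshold to be a weighted count of the instrument values at which she refuses treatment, and the index of an instrument value to be a weighted count of the values weaker than it. The representation then follows from the signs of the terms in one identity. No earlier representation theorem is invoked, and ties, boundary events and covariate cells need no separate treatment. The same identity covers ordered levels of treatment.

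\vspace{3ex}
\noindent \textbf{JEL Classification:} C21, C26

\vspace{1ex}
\noindent \textbf{Keywords:} Local average treatment effect, Threshold crossing, Monotonicity, Covariates, Guttman scale.
\end{abstract}

\section{Introduction}

Instrumental variable analyses describe selection into treatment in one of two ways. Selection models let an individual take treatment when an index crosses her unobserved threshold. The local average treatment effect (LATE) framework of \citet{imbens1994} instead places independence and monotonicity conditions on her counterfactual choices. \citet{vytlacil2002} proves that the two descriptions are equivalent. \citet{chen2020} carry the equivalence over to the conditional LATE (CLATE) model of \citet{abadie2003}. They show that when monotonicity has the same direction at every value of the covariates, the index can be chosen free of the covariates.

Their proof rests on two other representation results. It applies the theorem of \citet{vytlacil2002} within each covariate cell, and then merges the resulting indices by a lemma of \citet{vytlacil2006note}. A shorter route is to pool the cells and use the familiar construction of a threshold from treatment probabilities. In its most compact form, the index is the share $p(z)$ of the population that would be treated at instrument value $z$, and the threshold is the infimum of $p$ over the values at which the individual accepts treatment.\footnote{See \citet[Appendix E.1]{goff2024} for this construction without covariates, and \citet{kennedy2019} for the latent threshold of a continuous instrument.} This is the simplest earlier argument that we know. It must turn comparisons of probabilities back into comparisons of choices, including at ties, and assign a threshold to never-takers. When the instrument takes infinitely many values, it also faces a boundary problem. The infimum need not be attained, so an individual can have threshold exactly $p(z)$ and still refuse at $z$. A limiting argument is needed to show that such individuals have probability zero.

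Our proof replaces the infimum by a sum, which removes these steps. We give each instrument value a positive weight and let the threshold be the total weight of the values that the individual refuses. A refusal at $z$ then puts her threshold above the index of $z$ by at least the weight of $z$, so there is no boundary to examine. The verification is pointwise, and it uses monotonicity one pair of values at a time, without even appealing to transitivity.

The device comes from measurement theory. Ranking respondents by the number of items they pass is the scoring rule of \citet{guttman1944}. Relations of the form $f(a)\geqslant g(b)$ between two sets are the biorders of \citet{ducamp1969} and \citet{doignon1984}. Summable weights are the textbook way to build a utility function on a countable set, and \citet{bridges1983} uses them for countable interval orders. None of these results is needed below. Our contribution is to show that this device proves the CLATE theorem directly: the weighted count is automatically a random variable, and it inherits the required conditional independence. The last clause of the theorem, a normalization to a uniform variable, is proved by the probability integral transform, as in \citet{chen2020}.

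Section \ref{sec:main} states and proves the theorem. Section \ref{sec:implications} draws two consequences from the construction, Section \ref{sec:ordered} treats ordered levels of treatment, and Section \ref{sec:conclusion} concludes.

\section{Representation Results}\label{sec:main}

We work in the setting of \citet{chen2020}. The instrument $Z$ and the covariates $X$ take values in countable sets $\mathcal Z$ and $\mathcal X$, and each $x\in\mathcal X$ has positive probability. For $z\in\mathcal Z$, the random variable $D_z\in\{0,1\}$ is the treatment an individual would choose if the instrument were set to $z$. Her potential outcomes are $Y_1$ and $Y_0$, and her realized treatment is $D=D_Z$. All functions are measurable.\footnote{\citet{chen2020} also require that each covariate cell contain treated and untreated individuals and that the instrument be relevant in each cell. The proof does not use these conditions. When they hold, the function $m$ in (\ref{eqn:index}) is necessarily nonconstant.} The CLATE model consists of two assumptions.

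\begin{assumption}[Conditional Independence]\label{ass:CI}
$\left(\{D_z:z\in\mathcal Z\},Y_1,Y_0\right)\perp Z\mid X$.
\end{assumption}

\begin{assumption}[Monotonicity]\label{ass:mono}
For each pair $z,t\in\mathcal Z$, either $P(D_z\geqslant D_t\mid X=x)=1$ for all $x$, or $P(D_z\leqslant D_t\mid X=x)=1$ for all $x$.
\end{assumption}

An event has probability one in every cell exactly when it has probability one. Assumption \ref{ass:mono} therefore says that, for each pair, either $D_z\geqslant D_t$ with probability one (w.p.1) or $D_z\leqslant D_t$ w.p.1. We use it in this form.

\begin{theorem}[\citealp{chen2020}, Theorem 1]\label{thm:main}
The following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Assumptions \ref{ass:CI} and \ref{ass:mono} hold.
\item There are functions $m$ and $q$ and a random variable $U$ such that $(Y_1,Y_0,U)\perp Z\mid X$ and, for all $z\in\mathcal Z$,
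\begin{equation}\label{eqn:index}
D_z=\mathbf 1\{m(z)\geqslant q(X,U)\}\quad\text{w.p.1.}
\end{equation}
\end{enumerate}
Furthermore, if in (ii) the distribution of $U$ given $X=x$ is absolutely continuous for every $x$, then there are a function $q^*$ and a random variable $U^*\sim\mathrm{Unif}[0,1]$ such that $U^*\perp(Z,X)$ and, for all $z\in\mathcal Z$,
\begin{equation}\label{eqn:uniform}
D_z=\mathbf 1\{m(z)\geqslant q^*(X,U^*)\}\quad\text{w.p.1.}
\end{equation}
\end{theorem}

To see the idea, call $t$ \emph{weaker} than $z$ if a positive share of the population refuses treatment at $t$ and accepts it at $z$. Someone who accepts at $z$ can refuse only values weaker than $z$. Someone who refuses at $z$ refuses all of those values, and $z$ as well. The total weight of her refusals tells the two cases apart.

\begin{proof}[Proof of Theorem \ref{thm:main}]
$(i)\Rightarrow(ii)$. Let $L_z=\{t\in\mathcal Z:P(D_t<D_z)>0\}$, and note that $z\notin L_z$. With probability one,
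\begin{equation}\label{eqn:split}
D_t\leqslant D_z\ \text{ for all } t\in L_z,\qquad D_t\geqslant D_z\ \text{ for all } t\notin L_z,
\end{equation}
the first by Assumption \ref{ass:mono} and the second by the definition of $L_z$. Fix weights $w_t>0$ with $\sum_{t\in\mathcal Z}w_t=1$, and set
\begin{equation}\label{eqn:construction}
m(z)=\sum_{t\in L_z}w_t,\qquad U=\sum_{t\in\mathcal Z}w_t(1-D_t),\qquad q(x,u)=u.
\end{equation}
Since $U$ is a function of $\{D_t\}$, Assumption \ref{ass:CI} gives $(Y_1,Y_0,U)\perp Z\mid X$. Moreover,
\begin{equation}\label{eqn:identity}
m(z)-U=\sum_{t\in L_z}w_tD_t-\sum_{t\notin L_z}w_t(1-D_t).
\end{equation}
If $D_z=1$, the second sum vanishes by (\ref{eqn:split}), so $m(z)\geqslant U$. If $D_z=0$, the first sum vanishes by (\ref{eqn:split}) and the second contains the term $w_z$, so $m(z)<U$. This is (\ref{eqn:index}).

\medskip
$(ii)\Rightarrow(i)$. By (\ref{eqn:index}), the family $\{D_z\}$ is w.p.1 a function of $(X,U)$, which gives Assumption \ref{ass:CI}. Also, $m(z)\geqslant m(t)$ implies $D_z\geqslant D_t$ w.p.1, which gives Assumption \ref{ass:mono}.

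\medskip
\emph{Normalization.} Take any $(m,q,U)$ as in (ii) for which the distribution function $F_x$ of $U$ given $X=x$ is continuous for every $x$. Let $Q_x(v)=\inf\{u:F_x(u)\geqslant v\}$ for $0<v<1$, and let $Q_x(0)=Q_x(1)=0$. Set
\[
U^*=F_X(U),\qquad q^*(x,v)=q(x,Q_x(v)).
\]
For $0<v<1$ we have $Q_x(v)\leqslant u\iff v\leqslant F_x(u)$. Hence, by $U\perp Z\mid X$ and continuity,
\[
P(U^*<v\mid X,Z)=P(U<Q_X(v)\mid X)=F_X(Q_X(v))=v,
\]
so $U^*$ is uniform and independent of $(Z,X)$. The same equivalence shows that $Q_X(U^*)\leqslant U$ w.p.1, and that $Q_X(U^*)$ has conditional distribution function $F_X$, as $U$ does. Two ordered random variables with the same distribution are equal w.p.1. Thus $q^*(X,U^*)=q(X,U)$ w.p.1, and (\ref{eqn:index}) becomes (\ref{eqn:uniform}).
\end{proof}

Separability needed no argument, because the covariates do not appear in (\ref{eqn:construction}). They affect selection only through the conditional distribution of $U$.

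\section{Implications}\label{sec:implications}

The explicit formulas in (\ref{eqn:construction}) have two consequences. Write $\pi(z,x)=P(D=1\mid Z=z,X=x)$ for the propensity score.

\begin{corollary}[Identification and Normalization]\label{cor:implications}
Suppose that Assumptions \ref{ass:CI} and \ref{ass:mono} hold, and let $m$ be the index in (\ref{eqn:construction}).
\begin{enumerate}[label=(\roman*)]
\item If $P(Z=z,X=x)>0$ for all $(z,x)$, then
\[
L_z=\{t\in\mathcal Z:\pi(t,x)<\pi(z,x)\text{ for some }x\},
\]
so $m$ is identified once the weights are chosen. If $\pi(t,x)<\pi(z,x)$ for some $x$, then $\pi(t,x')\leqslant\pi(z,x')$ for all $x'$.
\item If there is a random variable $V\sim\mathrm{Unif}[0,1]$ independent of $(\{D_z\},Y_1,Y_0,Z,X)$, then the conclusion (\ref{eqn:uniform}) holds without any continuity condition, with $U^*\sim\mathrm{Unif}[0,1]$, $U^*\perp(Z,X)$ and $(Y_1,Y_0,U^*)\perp Z\mid X$.
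\end{enumerate}
\end{corollary}

The first part allows two instrument values to be tied in one cell and not in another. For example, let $Z$ be uniform on $\{0,1,2\}$, $X$ uniform on $\{a,b\}$ and $W$ uniform on $[0,1]$, all independent. Let $D_z=\mathbf 1\{\pi(z,X)\geqslant W\}$, where
\[
\pi(\cdot,a)=\left(\tfrac14,\tfrac14,\tfrac34\right),\qquad \pi(\cdot,b)=\left(\tfrac14,\tfrac12,\tfrac34\right).
\]
Equal weights give $m=(0,\tfrac13,\tfrac23)$, and the tie in cell $a$ just means that $U$ does not take the value $\tfrac13$ there. A cell-by-cell proof needs an extra step in such cases, since indices built separately in each cell need not be strictly ordered in the same way.\footnote{The example also shows that the premise in part (i) must be a strict inequality, whereas Corollary 1(i) of \citet{chen2020} is stated with a weak one. Here $\pi(0,a)\geqslant\pi(1,a)$, but $\pi(0,b)<\pi(1,b)$.}

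The second part shows that nothing is lost by constructing a threshold that may be discrete. A variable $V$ can always be adjoined to the probability space, and $(m,q^*,U^*)$ is then a representation of the form (\ref{eqn:index}) with an absolutely continuous latent variable.

\begin{proof}[Proof of Corollary \ref{cor:implications}]
(i) Assumption \ref{ass:CI} gives $\pi(z,x)=\mathbb E[D_z\mid X=x]$. By (\ref{eqn:split}), $\pi(t,\cdot)\geqslant\pi(z,\cdot)$ when $t\notin L_z$, and $\pi(t,\cdot)\leqslant\pi(z,\cdot)$ when $t\in L_z$. In the latter case the inequality is strict in some cell, because $P(D_t<D_z)>0$. Both claims follow.

(ii) We use the distributional transform \citep[Proposition 2.1]{ruschendorf2009}: if $A$ has distribution function $F$ and quantile function $Q$, and $V$ is uniform and independent of $A$, then $B=(1-V)F(A-)+VF(A)$ is uniform and $Q(B)=A$ w.p.1. Apply this given $X=x$ to the variable $U$ in (\ref{eqn:construction}), with $F_x$ and $Q_x$ its conditional distribution and quantile functions. Then
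\[
U^*=(1-V)F_X(U-)+VF_X(U)
\]
is uniform given $X$, and $U=Q_X(U^*)$ w.p.1. So (\ref{eqn:uniform}) holds with $q^*(x,v)=Q_x(v)$. Since $U^*$ is a function of $(X,U,V)$, we have $(Y_1,Y_0,U^*)\perp Z\mid X$. Together with $U^*\perp X$, this gives $U^*\perp(Z,X)$.
\end{proof}

\section{Ordered Treatment Levels}\label{sec:ordered}

Now let $D_z$ take values in $\{1,\dots,K\}$, with potential outcomes $Y_1,\dots,Y_K$. The ordered CLATE model consists of Assumption \ref{ass:CI}, with these outcomes in place of $(Y_1,Y_0)$, and Assumption \ref{ass:mono}.

\begin{corollary}[\citealp{chen2020}, Corollary 2]\label{cor:ordered}
The ordered CLATE model holds if and only if there are a function $m$ and random variables $-\infty=U_0\leqslant U_1\leqslant\dots\leqslant U_K=\infty$ such that $(U_1,\dots,U_{K-1},Y_1,\dots,Y_K)\perp Z\mid X$ and, w.p.1, for all $z$ and $k$,
\[
D_z=k\iff U_{k-1}\leqslant m(z)<U_k.
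\]
\end{corollary}

\citet{chen2020} build an index for each level and then combine the indices following \citet{vytlacil2006ordered}. We need no such step, because the sets $L_z$ make no reference to a level.\footnote{The deterministic counterpart of this result is the representation of nested families of biorders; see \citet{bouyssou2019}.}

\begin{proof}[Proof of Corollary \ref{cor:ordered}]
Suppose that the model holds, and define $L_z$ and $m$ as before. The derivation of (\ref{eqn:split}) did not require $D_z$ to be binary, so (\ref{eqn:split}) still holds. For $1\leqslant k<K$, set $U_k=\sum_t w_t\mathbf 1\{D_t\leqslant k\}$. These thresholds are nondecreasing in $k$, and they are functions of $\{D_t\}$, which gives the independence. The indicators $\mathbf 1\{D_t>k\}$ also satisfy (\ref{eqn:split}), so (\ref{eqn:identity}) applied to them yields
\[
D_z>k\iff m(z)\geqslant U_k.
\]
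This holds trivially for $k=0$ and $k=K$. Using it at $k-1$ and at $k$ gives the representation.

Conversely, the representation gives $D_z=1+\sum_{k=1}^{K-1}\mathbf 1\{m(z)\geqslant U_k\}$. This is a function of the thresholds and is nondecreasing in $m(z)$, so both assumptions hold.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The latent variable of the CLATE model can be written down explicitly as a weighted count of refusals. With this choice, the threshold-crossing property, the conditional independence and the separation of instrument from covariates can all be read from the formulas, for binary and ordered treatments alike. The equivalence in Theorem \ref{thm:main} does not depend on the countability of $\mathcal X$, if Assumption \ref{ass:mono} is read for almost all $x$. The proof does use the countability of $\mathcal Z$, which the theorem assumes, to give every instrument value a positive weight. For a continuous instrument, an additional approximation step would be needed.

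\end{document}
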